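# How Smart Can a PAC-Learner Be on a Random Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PAC-learner is called "smart" if, for most domain distributions $D$, it does almost as well as the best learner who knows $D$. Darnstädt and Simon proved that smart learners exist when the exceptional distributions may depend on the target concept. We ask what happens when, as in the usual definition of sample complexity, the learner must succeed for all targets under the same $D$. We answer this for the uniform measure on the probability simplex over $n$ points. There are classes for which knowledge of $D$ saves a factor $\Omega(\sqrt n)$ in labeled examples, against any learner and for all but an exponentially small volume of distributions. Conversely, if a constant-factor loss in accuracy is tolerated, no class admits a larger saving. More precisely, at any sufficiently small accuracy $\varepsilon\ge(\ln n)^2/n$, the largest saving on a typical distribution is $\Theta(\min\{\varepsilon n,1/\varepsilon\})$. Large savings occur only in a window of sample sizes. If the learner who knows $D$ needs fewer than a constant times $\sqrt n$ examples, or more than $n$, then the saving is at most polylogarithmic.

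## 1 Introduction

Consider a concept class $\mathcal H$ over a domain $X$ with $n$ points. Let $\delta^L_D(\varepsilon,m)$ be the probability, for the worst target in $\mathcal H$, that a learner $L$ misses accuracy $\varepsilon$ after seeing $m$ examples drawn from $D$. Let $\delta^*_D(\varepsilon,m)$ be the same quantity for the best learner who knows $D$. Darnstädt and Simon [4] look for a single learner such that

$$\delta^L_D(2\varepsilon,m)\le c\cdot\delta^*_D(\varepsilon,m)\tag{1}$$

for all $D$ outside a volume of about $2/c$. Their leading example of a volume is the uniform measure on the probability simplex.

Their Theorem 10 establishes such a bound for each target separately: *for every target, most distributions are harmless*. Inequality (1) asks for more: *for most distributions, every target is harmless*. We study what this exchange of quantifiers costs. In other words, $D$ is drawn uniformly from the simplex, and an opponent picks the target after looking at $D$. How many labels is knowledge of $D$ worth?

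One might expect it to be worth very little, since such a $D$ has no structure and is unrelated to $\mathcal H$.

**Our main result:** Let $m^*_D(\varepsilon)$ and $m^L_D(\varepsilon)$ denote the two sample complexities at confidence $3/4$. We allow $L$ to be less accurate by a constant factor $\kappa$, and call $m^L_D(\kappa\varepsilon)/m^*_D(\varepsilon)$ the *gap*. Below, "typical" means outside an arbitrarily small constant volume.

- **The gap can be polynomial almost everywhere.** For every $\kappa$, and all $\varepsilon$ between a large multiple of $1/n$ and a small constant, there is a class with $m^*_D=O(\varepsilon n+1/\varepsilon)$ on which every learner needs $\Omega(n)$ examples. This holds outside a volume of $e^{-\Omega(\varepsilon n)}$ (Theorem 4). As a consequence, (1) can fail by a factor $e^{\Omega(n)}$ outside a volume of $e^{-\Omega(n)}$ (Corollary 5).
- **The gap closes at $n$ examples.** For every class and typical $D$, every consistent learner reaches accuracy $2\varepsilon$ with $O(n+m^*_D\ln^2 n)$ examples (Theorem 7).
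- **The gap opens only at $\varepsilon n+\sqrt n$ examples.** For every class and typical $D$, if $m^*_D$ is below a small multiple of this value, an explicit learner has gap $O(\ln(2\min\{m_D^*,1/\varepsilon\}))$ (Theorem 8).

Together, these bounds determine the largest typical gap up to a constant factor. It is

$$\Theta\bigl(\min\{\varepsilon n,\,1/\varepsilon\}\bigr)$$

for $(\ln n)^2/n\le\varepsilon\le$ a small constant, and its maximum over all $\varepsilon$ is $\Theta(\sqrt n)$. Theorem 9 gives the precise statement.

There is one limitation. The lower bound holds for every constant $\kappa$. The upper bound holds with $\kappa=2$ when $\varepsilon\le1/\sqrt n$, but for larger $\varepsilon$ we prove it only for a large absolute constant $\kappa_0$.

**Relation to Semi-supervised Learning:** Ben-David, Lu and Pál [1] proposed measuring the value of unlabeled data by comparing learners with and without knowledge of $D$. Darnstädt, Simon and Szörényi [5], building on Dudley et al. [6], showed that the gap is unbounded over all classes and that it is always $O(\ln|\mathcal H|)$. Golovnev, Pál and Szörényi [9] obtained a gap of $\Omega(\ln|\mathcal H|)$ for the class of projections.

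These lower bounds use distributions designed for the class, under which one heavy concept hides among many light ones. We borrow this idea. The new difficulty is that we may not design the distribution. For $\varepsilon\le1/\sqrt n$, our class attains the same extremal order $\Omega(\ln|\mathcal H|)$ on nearly the whole simplex. Our upper bounds do not depend on $|\mathcal H|$ or on the VC-dimension. For example, at constant $\varepsilon$ the typical gap is bounded by a constant for all classes, whereas the worst-case gap is unbounded by [9].

Dughmi and Pour [7,8] avoid the negative results by competing only with guarantees that can be certified from unlabeled data. They show that a quadratic increase in the sample size is then sufficient, even for consistent learners, and essentially necessary. We keep the original benchmark $m^*_D$. We are not aware of earlier work that determines the gap under the uniform measure with a worst-case target.

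**Relation to Learning under a Fixed Distribution:** The learner of Theorem 8 is the cover-based learner of Benedek and Itai [2], set up for the uniform distribution on $X$. Lemma 1 is a localized form of their counting argument. Summing failure probabilities with the help of local packing numbers is also a known technique; see [3]. What is new in our upper bounds is the source of the packing estimates. We apply the fixed-distribution bound to several volume-preserving images of $D$ at once. This controls $\mathcal H$ at scales about which learnability under $D$ alone says nothing.

**Structure of the paper:** Section 2 fixes notation. Section 3 derives packing bounds from learnability under a fixed distribution and extends them to almost all distributions. Section 4 proves the lower bound and can be read independently of Section 3. Section 5 proves the upper bounds and the main theorem. Section 6 lists open problems.

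## 2 Notations

- $X$ is a domain with $n$ points, $\mathcal H\subseteq\{0,1\}^X$ is a concept class, and $0<\varepsilon<1$. We identify Boolean functions with subsets of $X$, write $\oplus$ for the symmetric difference, and put $[k]=\{1,\dots,k\}$.
- A *learner* is a randomized map from labeled samples to $\{0,1\}^X$. It is *proper* if its output always lies in $\mathcal H$. It is *consistent* if, in addition, its output agrees with the sample.
- The failure rates are
$$\delta^L_D(\varepsilon,m)=\max_{h\in\mathcal H}\Pr_{x\sim D^m}\bigl[D\bigl(L(x,h(x))\oplus h\bigr)>\varepsilon\bigr],\qquad \delta^*_D(\varepsilon,m)=\min_L\delta^L_D(\varepsilon,m).$$
- $m^*_D(\varepsilon)$ is the least $m\ge1$ with $\delta^*_D(\varepsilon,m)\le1/4$. Similarly, $m^L_D(\varepsilon)$ is the least $m\ge1$ with $\delta^L_D(\varepsilon,m')\le1/4$ for all $m'\ge m$.
- *Volume* refers to the uniform probability measure on the simplex of distributions over $X$. Measurability in $D$ follows as in [4, Section 4.2].
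- For a weight vector $w\in(0,\infty)^X$, put $w(A)=\sum_{\xi\in A}w_\xi$ and $D_w=w/w(X)$. The *$w$-distance* of $g$ and $h$ is $w(g\oplus h)$. Their *Hamming distance* is $|g\oplus h|$. Diameters are defined accordingly.
- We call $w$ *balanced* if $n/2\le w(X)\le2n$.

Our lower bounds apply to improper learners, and every learner we construct is proper. The results therefore hold under either convention.

A *random* $w$ always has independent exponential coordinates of mean $1$. We need three standard facts.

**(W1)** $D_w$ is uniform on the simplex and independent of $w(X)$. Moreover, $w$ is balanced with probability at least $1-2e^{-n/6}$.

**(W2)** For fixed $A$, we have $\Pr[w(A)>20|A|]\le e^{-9|A|}$ and $\Pr[w(A)\le|A|/10]\le e^{-|A|}$.

**(W3)** For fixed $Z\subseteq X$ and $0<\theta\le1$, with probability at least $1-e^{-\theta|Z|/12}$, every $B\subseteq Z$ with $|B|\ge\theta|Z|$ satisfies $w(B)\ge\theta^2|Z|/8$.

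Fact (W2) follows from $\mathbb E\,e^{w_\xi/2}=2$ and from $\Pr[w(A)\le t]\le t^{|A|}/|A|!$. For (W3), Chernoff's bound shows that, with the stated probability, at most $\theta|Z|/2$ points of $Z$ have weight below $\theta/4$.

We also use Chernoff's bound in the following form. If $S$ is a sum of independent Bernoulli variables with $\mathbb ES\le b$, then

$$\Pr[S\ge z]\le(eb/z)^z\qquad\text{for all }z>0.\tag{2}$$

## 3 From a Fixed Distribution to a Random One

Put $\varphi(\rho)=\rho\ln(e/\rho)$ for $0<\rho\le1$, and $\varphi(\rho)=1$ for $\rho>1$. This function is nondecreasing and concave, and $\varphi(t\rho)\le t\varphi(\rho)$ for $t\ge1$.

**Lemma 1** *Suppose that $m\ge m^*_D(\varepsilon)$. Then the following holds.*

*(1) Two concepts at $D$-distance greater than $2\varepsilon$ are at $D$-distance at least $1/(2m)$.*

*(2) If all pairwise $D$-distances in $\mathcal P\subseteq\mathcal H$ lie in $(2\varepsilon,\rho]$, then $|\mathcal P|\le2\exp(4m\varphi(\rho))$.*

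PROOF. Fix a learner with failure rate at most $1/4$ on $m$ examples.

For (1), take two concepts at distance $\rho>2\varepsilon$. With probability $(1-\rho)^m\ge1-m\rho$ they label the sample identically, and then the output is inaccurate for at least one of them. Hence $1-m\rho\le1/2$.

For (2), fix $h_0\in\mathcal P$ and let $h\in\mathcal P$ be the target. By Markov's inequality, with probability at least $1/2$ the learner succeeds and $h$ differs from $h_0$ on at most $4m\rho$ examples. Once the unlabeled sample and the learner's coins are fixed, each label vector leads to success for at most one member of $\mathcal P$. Taking expectations gives

$$|\mathcal P|/2\le\sum_{i\le4m\rho}\binom mi .$$

The sum is at most $(e/(4\rho))^{4m\rho}$ if $\rho<1/4$, and at most $2^m$ otherwise. In both cases it is at most $\exp(4m\varphi(\rho))$. □

We want to use Lemma 1 for almost all distributions, knowing only that $m^*_D$ is small on a set of modest volume. The tool is Talagrand's concentration inequality [11], in the form given by Maurey [10]. Let $\nu$ be the product measure on $\mathbb R^n$ whose factors have density $e^{-|y|}/2$, and let $B_1,B_2$ be the unit balls of $\ell_1$ and $\ell_2$. Then, for every Borel set $A$ and every $t>0$,

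$$\nu\bigl(A+6\sqrt t\,B_2+9t\,B_1\bigr)\ge1-e^{-t}/\nu(A).\tag{3}$$

**Lemma 2** *Let $G$ be a set of weight vectors of probability at least $\eta$, where $0<\eta<1$. With probability at least $1-\eta$, a random $w$ admits some $v\in G$ such that $v_\xi/2\le w_\xi\le2v_\xi$ for all but at most $2700\ln(1/\eta)$ points $\xi$.*

PROOF. Define $\psi(y)=-\ln(1-e^y/2)$ for $y\le0$, and $\psi(y)=y+\ln2$ for $y\ge0$. Applied coordinatewise, this bijection maps $\nu$ to the law of $w$. The derivative of $\ln\psi$ is at most $1/(1-e^y/2)\le2$ for $y\le0$, and at most $1/\ln2\le2$ for $y\ge0$. So changing $y$ by at most $1/3$ changes $\psi(y)$ by a factor less than $2$.

A vector in $6\sqrt tB_2$ has at most $1296t$ coordinates of absolute value above $1/6$. A vector in $9tB_1$ has at most $54t$ of them. Now apply (3) to $A=\psi^{-1}(G)$ with $t=2\ln(1/\eta)$. □

For the rest of this section and in Section 5, we assume that $n$ exceeds a suitable absolute constant. We fix $\mathcal H$, $\varepsilon$, and a tolerance $e^{-\sqrt n}\le\gamma\le1/2$. In particular, $w$ is balanced with probability at least $1-\gamma/100$. Put

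$$\Lambda=\ln\frac{\min\{n,1/\varepsilon\}}{\gamma}.$$

Let $m_0$ be the least integer such that $\{D:m^*_D(\varepsilon)\le m_0\}$ has volume at least $\gamma/2$. By minimality,

$$m^*_D(\varepsilon)\ge m_0\quad\text{outside a volume of }\gamma/2.\tag{4}$$

We also have $m_0=O(n^3)$. Indeed, on a volume of $(1-\frac1{2n})^{n-1}\ge1/2$, every point has mass at least $1/(2n^2)$, and then $O(n^2\ln n)$ examples reveal all of $X$ with probability $3/4$.

For $\rho\ge\varepsilon$ we have both $\varphi(\rho)\le\rho\ln(e/\varepsilon)$ and $m_0\varphi(\rho)\le(1+m_0\rho)\ln(em_0)$. Therefore

$$m_0\varphi(\rho)=O\bigl(\Lambda(1+m_0\rho)\bigr)\quad\text{for all }\rho\ge\varepsilon.\tag{5}$$

**Lemma 3** *There is an absolute constant $C_1\ge8$ such that, for $0<\eta\le\gamma/4$, a random $w$ has the following property with probability at least $1-\eta$. For every $\rho>0$, every $\mathcal G\subseteq\mathcal H$ of $w$-diameter at most $\rho n$ can be partitioned into at most*

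$$\exp\bigl(C_1(\ln(1/\eta)+m_0\varphi(\rho))\bigr)$$

*cells of $w$-diameter at most $16\varepsilon n$.*

We call such a vector $w$ *$\eta$-regular*.

PROOF. Let $G$ consist of the balanced $v$ with $m^*_{D_v}(\varepsilon)\le m_0$. By (W1), its probability is at least $\gamma/4\ge\eta$. Suppose that $w$ admits a vector $v\in G$ as in Lemma 2, and let $E$ be the set of exceptional points.

Split $\mathcal G$ into at most $2^{|E|}$ pieces according to the labels on $E$. Within a piece, $v$-distances and $w$-distances agree up to a factor $2$. So each piece has $D_v$-diameter at most $4\rho$.

In each piece, choose a maximal family with pairwise $D_v$-distances above $2\varepsilon$. By Lemma 1 it has at most $2\exp(16m_0\varphi(\rho))$ members. Assign each concept of the piece to a nearest member. The resulting cells have $D_v$-diameter at most $4\varepsilon$, hence $v$-diameter at most $8\varepsilon n$, hence $w$-diameter at most $16\varepsilon n$. □

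## 4 A Class That Defeats Every Learner Almost Everywhere

A random distribution makes some sets unusually heavy. If a class is rich enough to contain a very heavy set, it will typically contain many moderately heavy ones too, and these hinder a learner who knows $D$.

We get around this by hashing the concepts into groups and writing the name of the group, in an error-correcting code, on a separate part of the domain. Every learner can read the name quickly. Within a group, only a bounded number of concepts are heavy. Knowledge of $D$ reveals which ones they are, but a small sample does not.

**Theorem 4** *For every $\kappa\ge1$ there is a constant $K\ge1000$ with the following property. Let $K/n\le\varepsilon\le1/K$ and $\beta=e^{-\varepsilon n/400}$. Then there is a class $\mathcal H$ over $n$ points with $\ln|\mathcal H|\le K\varepsilon n$ such that:*

*(1) For all $D$ outside a volume of $\beta$, and all $m$,*
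$$\delta^*_D(\varepsilon,m)\le|\mathcal H|\,e^{-m/512}+Ke^{-\varepsilon m}.$$

*(2) For every learner $L$ and every $m\le n/K$, we have $\delta^L_D(\kappa\varepsilon,m)\ge1-\beta$ for all $D$ outside a volume of $\beta$.*

PROOF. Put $\theta=e^{-20}$. We choose an integer $Q$ sufficiently large in terms of $\kappa$, and then $K$ sufficiently large in terms of $Q$. Let

$$\lambda=\ln Q,\qquad k=\lfloor\varepsilon n/80\rfloor,\qquad R=\lceil Q^ke^{-4k}\rceil .$$

The range of $\varepsilon$ ensures that $k$ is large in terms of $Q$, that $\varepsilon n\le160k$, that $Qk\le n/2$, and that $\lambda k\le n/16$.

Split $X$ into a set $Y$, arranged in $k$ rows of $Q$ points, and a remainder $P$ with $|P|\ge n/2$. A *transversal* is a subset of $Y$ with exactly one point in each row.

*The hash function.* Call a family $\mathcal F$ of transversals *thin* if $|\mathcal F|\le Q^ke^{-8k}$. Say that a map $\pi$ from transversals to $[R]$ *spreads* $\mathcal F$ if it takes each value fewer than $Q$ times on $\mathcal F$. A uniformly random $\pi$ fails to spread a given thin family with probability at most

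$$R\,(|\mathcal F|/R)^Q\le Q^ke^{-4kQ}\le e^{-3kQ}.$$

We apply this to two kinds of families.

- For $g\subseteq Y$ with $|g|\le2\theta Qk$, let $\mathcal F_g=\{a:|a\cap g|\ge k/2\}$. By (2), this family contains at most a fraction $(4e\theta)^{k/2}\le e^{-8k}$ of all transversals. So it is thin.
- For a weight vector $w$, let $\mathcal F_w=\{a:w(a)>20k\}$. By (W2) and Markov's inequality, it is thin with probability at least $1-e^{-k}$.

A random $\pi$ fails to spread some $\mathcal F_g$ with probability at most $2^{Qk}e^{-3kQ}<1/2$. It fails to spread $\mathcal F_w$ with probability at most $2e^{-k}$, taken over both $\pi$ and $w$. By Markov's inequality, we can fix a map $\pi$ that spreads every $\mathcal F_g$ and that spreads $\mathcal F_w$ with probability at least $1-4e^{-k}$ over $w$.

*The class.* A Hamming ball of radius $|P|/4$ contains at most a fraction $e^{-|P|/8}$ of $\{0,1\}^P$, and $R\le e^{\lambda k}\le e^{|P|/8}$. So we can greedily choose sets $z_1,\dots,z_R\subseteq P$ at pairwise Hamming distance at least $|P|/4$. Define

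$$\mathcal H=\{h_a:a\text{ a transversal}\},\qquad h_a=a\cup z_{\pi(a)}.$$

Then $\ln|\mathcal H|=\lambda k\le K\varepsilon n$.

*Good weights.* Let $a^*$ be the transversal that picks the heaviest point of each row. It is almost surely unique and depends only on $D_w$. Call $w$ *good* if:

- (a) $w$ is balanced, and $\pi$ spreads $\mathcal F_w$;
- (b) every subset of $P$ with at least $|P|/4$ points has weight at least $|P|/128$;
- (c) every subset of $Y$ with at least $\theta Qk$ points has weight at least $\theta^2Qk/8$;
- (d) $w(a^*)\le4\lambda k$, and at most $k/4$ points of $a^*$ have weight below $\lambda/2$.

Conditions (b) and (c) are instances of (W3). For (d), a row maximum $W$ satisfies $\mathbb Ee^{W/2}\le2Q$ and $\Pr[W<\lambda/2]\le e^{-\sqrt Q}$. So the two parts of (d) fail with probability at most $(2/Q)^k$ and $2^ke^{-k\sqrt Q/4}$, respectively. Since $n\ge2Qk$ and $Q$ is large, $w$ is good with probability at least $1-10e^{-k}\ge1-\beta$.

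*Proof of (1).* Let $w$ be good and $D=D_w$. Call $h_a$ *heavy* if $a\in\mathcal F_w$, and *light* otherwise. The learner specialized to $D$ returns a consistent heavy concept if there is one, and any consistent concept otherwise.

By (a) and (b), concepts with different hash values are at $D$-distance at least $1/512$. Hence, except with probability $|\mathcal H|e^{-m/512}$, every consistent concept has the target's hash value. Fewer than $Q$ heavy concepts have this value. Except with probability $Qe^{-\varepsilon m}$, all of these that are consistent are also $\varepsilon$-accurate.

It remains to consider a light output. In that case the target is light too. A light concept $h_a$ has $D(a)\le40k/n\le\varepsilon/2$, so two light concepts with the same hash value are $\varepsilon$-close. This proves (1).

*Proof of (2).* Draw $w$ at random, let $h_{a^*}$ be the target, and run $L$ on $x\sim D_w^m$. We show that, in this joint experiment, the output is $\kappa\varepsilon$-accurate with probability at most $12e^{-k}$.

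First, few examples fall into $Y$. For good $w$ we have $w(Y)\le Q\,w(a^*)\le4Q\lambda k$. So the expected number of examples in $Y$ is at most $8Q\lambda k/K$. By (2), the probability of having at least $k/\lambda$ of them is at most $(8eQ\lambda^2/K)^{k/\lambda}\le e^{-k}$.

Second, success forces a large overlap with $a^*$. Suppose that $w$ is good and the output is $\kappa\varepsilon$-accurate. Let $g$ be the intersection of the output with $Y$. Then

$$w(g\oplus a^*)\le2\kappa\varepsilon n\le320\kappa k .$$

For large $Q$, condition (c) gives $|g\setminus a^*|<\theta Qk$, and so $|g|\le2\theta Qk$. Condition (d) gives $|a^*\setminus g|\le k/4+640\kappa k/\lambda\le k/2$. Thus

$$|g|\le2\theta Qk\quad\text{and}\quad a^*\in\mathcal F_g.\tag{6}$$

Third, we bound the probability of (6), without conditioning on $w$ being good. Condition on a sample $x$ with fewer than $k/\lambda$ examples in $Y$, on the coins of $L$, and on the points of $a^*$ in the rows hit by $x$. Permuting the weights within the other rows preserves both the law of $w$ and the likelihood $D_w^m(x)$. So $a^*$ is uniform on those rows, and each of its values has conditional probability at most $Q^{-k+k/\lambda}=e^kQ^{-k}$.

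Under this conditioning, the labeled sample is determined by $\pi(a^*)$. So there are fixed sets $g_1,\dots,g_R$ with $g=g_{\pi(a^*)}$. Since $\pi$ spreads every $\mathcal F_g$, fewer than $Q$ transversals of each hash value satisfy (6). The conditional probability of (6) is therefore at most

$$RQ\cdot e^kQ^{-k}\le2Qe^{-3k}\le e^{-k}.$$

The total probability of success is at most $10e^{-k}+e^{-k}+e^{-k}$. By Markov's inequality, outside a volume of $12e^{-k/2}\le\beta$, the learner succeeds on $h_{a^*}$ with probability at most $e^{-k/2}\le\beta$. □

**Corollary 5** *For every $\kappa\ge1$ there are constants $\varepsilon,c>0$ such that, for all large $n$, some class over $n$ points and some sample size $m$ have the following property. Every learner $L$ satisfies*

$$\delta^L_D(\kappa\varepsilon,m)\ge1/2\qquad\text{while}\qquad\delta^*_D(\varepsilon,m)\le e^{-cn}$$

*for all $D$ outside a volume of $e^{-cn}$.*

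PROOF. Apply Theorem 4 with $m=\lfloor n/K\rfloor$ and $\varepsilon=1/(2048K^2)$. □

There is no conflict with Theorem 10 of [4]. The opponent above uses each individual concept on only a fraction $1/|\mathcal H|$ of the simplex, and a target-by-target guarantee may ignore a set that small.

## 5 Learners That Are as Smart as Possible

We now show that the example of Section 4 is extremal. We return to the setting of Section 3, and all constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

Lemma 3 applies to any vector with the same law as $w$, however strongly it depends on $w$. We use this freedom in three ways.

(1) Repeatedly doubling the small weights turns cells of small $w$-diameter into cells of small Hamming diameter.

(2) Magnifying the weights of unseen points shrinks the cells below the accuracy $\varepsilon$.

(3) Occasionally doubling the large weights shows that, when $m_0$ is small, every concept is close in $w$-distance to a net that does not depend on $w$.

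### 5.1 Consistent Learners

**Lemma 6** *With probability at least $1-\gamma/100$, a random $w$ has the following property. For every $\rho\ge\varepsilon$, every $\mathcal G\subseteq\mathcal H$ of $w$-diameter at most $\rho n$ can be partitioned into $\exp\bigl(O(\Lambda^2(1+m_0\rho))\bigr)$ cells, each of $w$-diameter at most $16\varepsilon n$ and Hamming diameter at most $128\varepsilon n$.*

We call such a vector $w$ *fine*.

PROOF. Let $J=\lceil\log_2(1000\min\{n,1/\varepsilon\}/\gamma)\rceil=O(\Lambda)$. The variables $u_\xi=1-e^{-w_\xi}$ are independent and uniform on $(0,1)$. If $u_\xi\ge1/2$, put $u^{(i)}_\xi=u_\xi$ for $0\le i\le J+1$. Otherwise put

$$u^{(i)}_\xi=(2^iu_\xi)\bmod\tfrac12\quad(0\le i\le J),\qquad u^{(J+1)}_\xi=(u_\xi+\tfrac14)\bmod\tfrac12 .$$

Let $w^{(i)}_\xi=-\ln(1-u^{(i)}_\xi)$. Each $w^{(i)}$ has the same law as $w=w^{(0)}$. Since $u\le-\ln(1-u)\le2u$ on $[0,1/2]$, we have:

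- (i) $w^{(i+1)}_\xi\le4w^{(i)}_\xi$ for $i<J$;
- (ii) $\sum_{i\le J}w^{(i)}_\xi\ge1/4$ whenever $u_\xi\ge2^{-J}$;
- (iii) $w^{(J+1)}_\xi\le w_\xi+1$ and $w_\xi+w^{(J+1)}_\xi\ge1/4$.

Put $\eta=\gamma/(1000(J+2))$, so that $\ln(1/\eta)=O(\Lambda)$. Except with probability $\gamma/1000$, all the vectors $w^{(i)}$ are $\eta$-regular. The number of points with $u_\xi<2^{-J}$ is an integer of mean at most $\gamma\max\{1,\varepsilon n\}/1000$. So, except with probability $\gamma/1000$, it is at most $\varepsilon n$. Assume that neither exception occurs.

Partition $\mathcal G$ using the regularity of $w^{(0)}$. For $i=1,\dots,J$ in turn, subdivide each current cell using the regularity of $w^{(i)}$. By (i), a cell entering round $i$ has $w^{(i)}$-diameter at most $64\varepsilon n$. So each round multiplies the number of cells by $\exp(O(\Lambda+m_0\varphi(\varepsilon)))$.

Each cell now has diameter at most $16\varepsilon n$ under all of $w^{(0)},\dots,w^{(J)}$. By (ii), its Hamming diameter is at most $64(J+1)\varepsilon n+\varepsilon n$. By (iii), its $w^{(J+1)}$-diameter is $O(J\varepsilon n)$. Subdivide once more, using $w^{(J+1)}$. This multiplies the number of cells by $\exp(O(\Lambda+Jm_0\varphi(\varepsilon)))$. By (iii) again, the final cells have Hamming diameter at most $4(16+16)\varepsilon n$.

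The logarithm of the number of cells is $O\bigl(J(\Lambda+m_0\varphi(\rho))\bigr)$. The claim follows from (5). □

**Theorem 7** *For all $D$ outside a volume of $\gamma$, every consistent learner $L$ satisfies*

$$m^L_D(2\varepsilon)=O\bigl(\min\{n,\ \varepsilon n\,m\}+\Lambda^2m\bigr),\qquad\text{where }m=m^*_D(\varepsilon).$$

PROOF. We begin with an auxiliary experiment, which is used only in the analysis. Given $w$, draw a Poisson number $N$ of mean $63\,w(X)$, and consider the first $N$ examples from $D_w$. Given $w$, the numbers of occurrences of the points $\xi$ are independent Poisson variables of means $63w_\xi$. Put $w'_\xi=64w_\xi$ if $\xi$ does not occur. Otherwise, let $w'_\xi$ be a fresh exponential variable of mean $1$.

Conditioned on $\xi$ not occurring, $w_\xi$ is exponential of mean $1/64$. So $w'$ has the same law as $w$. By Lemma 6 and Markov's inequality,

$$\Pr[w'\text{ is not fine}\mid w]\le1/20\tag{7}$$

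holds with probability at least $1-\gamma/5$.

Fix a balanced and fine $w$ that satisfies (7) and for which $D=D_w$ has $m\ge m_0$. By (4), this excludes probability less than $\gamma$. Fix a target $h$ and put $\rho_0=\max\{2\varepsilon,1/(2m)\}$. By Lemma 1, it suffices to eliminate all concepts at $D$-distance at least $\rho_0$ from $h$.

*First phase.* We define a family $\mathcal V$ of surviving concepts.

- If $\varepsilon m\le1/128$, we use no examples and put $\mathcal V=\mathcal H$. The cells provided by the fineness of $w$ have $D$-diameter at most $32\varepsilon\le\rho_0/2$.
- If $\varepsilon m>1/128$, we use $200n=O(\min\{n,\varepsilon nm\})$ examples. Since $\mathbb E[N\mid w]\le126n$, with probability at least $9/10$ we have $N\le200n$ and $w'$ is fine. Let $\mathcal V$ consist of the concepts that agree with $h$ on the first $N$ examples. Within $\mathcal V$, the $w'$-distance is $64$ times the $w$-distance. So the cells provided by the fineness of $w'$ have $D$-diameter at most $\varepsilon/2\le\rho_0/2$.

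Condition on a successful first phase. For $\rho=2^j\rho_0$ with $j\ge0$, let $\mathcal V_\rho$ consist of the members of $\mathcal V$ whose $D$-distance from $h$ lies in $[\rho,2\rho)$. Its diameter under $w$, or under $w'$ in the second case, is at most $512\rho n$. So $\mathcal V_\rho$ splits into $\exp(O(\Lambda^2(1+m\rho)))$ cells of $D$-diameter at most $\rho/2$ and Hamming diameter at most $128\varepsilon n$.

*Second phase.* Draw $M$ further examples. Fix a cell and a member $g$ of it, and put $A=g\oplus h$. Suppose that some member $g'$ of the cell is consistent. Then every point of $A$ seen in this phase lies in $g\oplus g'$. So these points number at most $128\varepsilon n$ and have total mass at most $\rho/2$.

To bound the probability of this event, let $Z_i=1$ if the $i$-th example is a new point of $A$, or if the points of $A$ seen before it already have mass above $\rho/2$. Let $Z_i=0$ otherwise. Since $D(A)\ge\rho$, we have $\Pr[Z_i=1\mid\text{past}]\ge\rho/2$. The event implies $\sum_iZ_i\le128\varepsilon n$, so its probability is at most

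$$2^{128\varepsilon n}\,\mathbb E\,2^{-\sum_iZ_i}\le\exp(128\varepsilon n-M\rho/4).$$

Hence some member of $\mathcal V_\rho$ survives with probability at most

$$\exp\bigl(O(\Lambda^2(1+m\rho))+128\varepsilon n-M\rho/4\bigr).$$

We have $1\le2m\rho$ and $\varepsilon n\le\rho\min\{n,2\varepsilon nm\}$. So, whenever $M$ exceeds a large multiple of $\min\{n,\varepsilon nm\}+\Lambda^2m$, the exponent is at most $-6m\rho\le-3\cdot2^j$. The total failure probability is at most $1/10+\sum_{j\ge0}e^{-3\cdot2^j}<1/4$. □

### 5.2 A Learner for Small Sample Sizes

Put

$$s=\varepsilon n+\sqrt n,\qquad C_2=20C_1,\qquad r=C_2s,\qquad\kappa_0=144C_2 .$$

Let $\mathcal N\subseteq\mathcal H$ be a maximal family with pairwise Hamming distances greater than $r$. For each $h\in\mathcal H$, fix $\bar h\in\mathcal N$ with $|h\oplus\bar h|\le r$. The *net learner* returns a member of $\mathcal N$ with the fewest mistakes on the sample. It depends only on $\mathcal H$ and $\varepsilon$.

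**Theorem 8** *For all $D$ outside a volume of $\gamma$, the following holds. If $m=m^*_D(\varepsilon)$ is at most $s/(4\kappa_0)$, then the net learner $L$ satisfies*

$$m^L_D(\kappa_0\varepsilon)=O\Bigl(m\ln\frac{\min\{m,1/\varepsilon\}}\gamma\Bigr).$$

PROOF. By (4), we may assume that $m_0\le s$. Put $\eta=\gamma/10$, so that $\ln(1/\eta)\le2s$. Since $\varphi\le1$, every $\eta$-regular vector splits all of $\mathcal H$ into at most $e^{3C_1s}$ cells of diameter at most $16\varepsilon n$.

*Step 1: the net is small.* Put $\check w_\xi=-\ln(1-e^{-w_\xi})$. Then $\check w$ has the same law as $w$, and $w_\xi+\check w_\xi\ge\ln4>1$. Choose any $w$ for which both vectors are $\eta$-regular. The common refinement of their two partitions has cells of Hamming diameter at most $32\varepsilon n\le r$. Each cell contains at most one member of $\mathcal N$. Hence $|\mathcal N|\le e^{6C_1s}$.

*Step 2: the net stays separated.* Now let $w$ be random. By (W2), all pairwise $w$-distances in $\mathcal N$ exceed $r/10\ge16\varepsilon n$, except with probability $e^{12C_1s-r}\le\eta$.

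*Step 3: the net still covers $\mathcal H$.* We claim that, except with probability $2\eta$,

$$w(h\oplus\bar h)\le6r\quad\text{for all }h\in\mathcal H.\tag{8}$$

A union bound over $\mathcal H$ would be too expensive. Instead, we generate $w$ from another random weight vector $v$, independently for each $\xi$.

Let $\sigma_\xi=1$ with probability $2e^{-v_\xi}$ if $v_\xi\ge\ln2$, and let $\sigma_\xi=0$ in all other cases. If $\sigma_\xi=1$, put $w_\xi=2v_\xi$. Otherwise, draw $w_\xi$ from the exponential law conditioned on $(0,\ln4)$. For $t\ge\ln4$,

$$\Pr[w_\xi\ge t]=\int_{t/2}^\infty2e^{-2y}\,dy=e^{-t}.$$

So $w$ has the correct law. Moreover,

$$w_\xi\le\ln4+2\sigma_\xi v_\xi\qquad\text{and}\qquad\mathbb E\bigl[e^{\sigma_\xi v_\xi}\mid v\bigr]\le3 .$$

Except with probability $\eta$, the vector $v$ is $\eta$-regular. Condition on such a $v$, and refine its partition of $\mathcal H$ according to the value of $\bar h$. This gives at most $e^{9C_1s}$ cells. Choose a representative $h_0$ in each. By Markov's inequality and a union bound, except with probability $e^{9C_1s}3^re^{-2r}\le\eta$, all representatives satisfy

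$$\sum_{\xi\in h_0\oplus\bar h_0}\sigma_\xi v_\xi\le2r .$$

If $h$ lies in the cell of $h_0$, then $h\oplus\bar h\subseteq(h_0\oplus\bar h_0)\cup(h\oplus h_0)$. Therefore

$$w(h\oplus\bar h)\le r\ln4+4r+2v(h\oplus h_0)\le r\ln4+4r+32\varepsilon n\le6r .$$

This proves (8).

*Step 4: the learner succeeds.* Fix a balanced, $\eta$-regular $w$ that satisfies Steps 2 and 3 and for which $D=D_w$ has $m\ge m_0$. This excludes probability at most $\gamma/100+4\eta+\gamma/2<\gamma$. Assume $m\le s/(4\kappa_0)$ and fix a target $h$. By (8), $D(h\oplus\bar h)\le12r/n$.

Let $g_1,g_2,\dots$ be the members of $\mathcal N$ that are not $\kappa_0\varepsilon$-accurate, listed by increasing error $\rho_i=D(g_i\oplus h)$. Lemma 1 gives $\rho_i\ge\max\{\kappa_0\varepsilon,1/(2m)\}$. This implies

$$\rho_i\ge\frac{\kappa_0s}{2n}=\frac{72r}n\ge6\,D(h\oplus\bar h).$$

Indeed, if $\varepsilon\ge1/\sqrt n$, then $\varepsilon\ge s/(2n)$. Otherwise $s\le2\sqrt n$, and so $1/(2m)\ge2\kappa_0/s\ge\kappa_0s/(2n)$.

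On a sample of size $M$, let $S_i$ be the number of mistakes of $\bar h$ minus the number of mistakes of $g_i$. One example contributes $+1$ with probability at most $\rho_i/6$, and $-1$ with probability at least $5\rho_i/6$. So the learner returns $g_i$ with probability at most

$$\Pr[S_i\ge0]\le\mathbb E\,2^{S_i}\le(1+\rho_i/6-5\rho_i/12)^M\le e^{-M\rho_i/4}.$$

The family $\{g_1,\dots,g_i\}$ has $w$-diameter at most $4\rho_in$. By Step 2, each cell provided by Lemma 3 contains at most one of its members. Hence

$$\ln i\le C_1\bigl(\ln(1/\eta)+4m\varphi(\rho_i)\bigr).$$

Since $\rho_i\ge\max\{\varepsilon,1/(2m)\}$, it follows that $\ln(i+1)\le T\rho_i$ for some $T=O\bigl(m\ln(\min\{m,1/\varepsilon\}/\gamma)\bigr)$ independent of $i$. For $M\ge12T$, the failure probability is at most $\sum_{i\ge1}(i+1)^{-3}<1/4$. □

For $\varepsilon\ge1/\sqrt n$, the threshold in Theorem 8 has the right order. Below it, the gap is $O(\ln(1/(\varepsilon\gamma)))$. For small $\varepsilon$, Theorem 4 supplies a class with $m^*_D=O(s)$ and gap $\Omega(1/\varepsilon)$.

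### 5.3 The Largest Typical Gap

Let $\Gamma_\kappa(n,\varepsilon,\gamma)$ be the infimum of the numbers $\Gamma$ with the following property: every class over $n$ points has a learner $L$ such that

$$m^L_D(\kappa\varepsilon)\le\Gamma\cdot m^*_D(\varepsilon)\quad\text{for all }D\text{ outside a volume of }\gamma .$$

**Theorem 9** *Let $n$ be sufficiently large and $2e^{-\sqrt n}\le\gamma\le1/2$.*

*(1) For every $\kappa\ge\kappa_0$ and every $0<\varepsilon<1$,*
$$\Gamma_\kappa(n,\varepsilon,\gamma)=O\Bigl(\min\{\varepsilon n,1/\varepsilon\}+\ln^2\frac{\min\{n,1/\varepsilon\}}\gamma\Bigr).$$
*If $\varepsilon\le1/\sqrt n$, the same bound holds for every $\kappa\ge2$, and every consistent learner attains it.*

*(2) For every $\kappa\ge1$ there are constants $c,K>0$ such that, for $K/n\le\varepsilon\le1/K$,*
$$\Gamma_\kappa(n,\varepsilon,\gamma)\ge c\,\min\{\varepsilon n,1/\varepsilon\}.$$

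*In particular, for fixed $\kappa\ge\kappa_0$ and fixed $\gamma$, with constants depending on these two parameters,*

$$\Gamma_\kappa(n,\varepsilon,\gamma)=\Theta\bigl(\min\{\varepsilon n,1/\varepsilon\}\bigr)\ \text{ for }\ \frac{\ln^2n}n\le\varepsilon\le\frac1K,\qquad\text{and}\qquad\sup_\varepsilon\Gamma_\kappa(n,\varepsilon,\gamma)=\Theta(\sqrt n).$$

PROOF. For $\varepsilon\le1/\sqrt n$, part (1) follows from Theorem 7, which bounds the gap by $O(\varepsilon n+\Lambda^2)$.

Let $\varepsilon>1/\sqrt n$, and apply Theorems 7 and 8 with tolerance $\gamma/2$. Put $m_1=s/(4\kappa_0)$. Choose an absolute constant $C$ such that the bound of Theorem 7 is at most $C(n+\Lambda^2m)$. Let $L$ act as the net learner on samples of size below $M_1=C(n+\Lambda^2m_1)$, and as a consistent learner from $M_1$ on. Write $m=m^*_D(\varepsilon)$.

- If $m\le m_1$, the net learner succeeds from $O(\Lambda m)$ examples on, and the consistent learner succeeds from $M_1$ on. The gap is $O(\Lambda)$.
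- If $m>m_1$, then $L$ succeeds from $C(n+\Lambda^2m)\ge M_1$ examples on. The gap is $O(n/m_1+\Lambda^2)=O(1/\varepsilon+\Lambda^2)$.

For part (2), take the class of Theorem 4 and any learner $L$. Outside a volume of $2\beta<1/2$, we have $m^L_D(\kappa\varepsilon)>n/K$ and $m^*_D(\varepsilon)=O(K\max\{\varepsilon n,1/\varepsilon\})$. Dividing gives the bound.

For the last assertion, fix $\gamma$. Then $\Lambda^2=O(\min\{\varepsilon n,1/\varepsilon\})$ whenever $\varepsilon\ge(\ln n)^2/n$, and $\Lambda^2=O(\sqrt n)$ for all $\varepsilon$. Finally, $\min\{\varepsilon n,1/\varepsilon\}$ attains its maximum $\sqrt n$ at $\varepsilon=1/\sqrt n$. □

## 6 Open Problems

- For $\varepsilon>1/\sqrt n$, our upper bound loses a large constant factor $\kappa_0$ in accuracy, which we have not tried to optimize. What is the smallest factor for which Theorem 9(1) holds? Is it $2$?
- Determine the logarithmic factors needed in Theorems 7 and 8. In particular, what is the order of the typical gap when $\varepsilon\le1/n$?
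- Our volume-preserving maps are specific to the uniform measure. How does the gap depend on the parameter of a symmetric Dirichlet measure?
- The class of Section 4 rests on a random hash function. Is there a natural geometric class with a polynomial gap on most distributions?

## References

[1] Shai Ben-David, Tyler Lu, and Dávid Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *Proceedings of the 21st Annual Conference on Learning Theory*, pages 33–44, 2008.

[2] Gyora M. Benedek and Alon Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2):377–389, 1991.

[3] Nader H. Bshouty, Yi Li, and Philip M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences*, 75(6):323–335, 2009.

[4] Malte Darnstädt and Hans Ulrich Simon. Smart PAC-learners. *Theoretical Computer Science*, 412(19):1756–1766, 2011.

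[5] Malte Darnstädt, Hans Ulrich Simon, and Balázs Szörényi. Unlabeled data does provably help. In *Proceedings of the 30th International Symposium on Theoretical Aspects of Computer Science*, pages 185–196, 2013.

[6] Richard M. Dudley, Sanjeev R. Kulkarni, Thomas J. Richardson, and Ofer Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 40(3):883–885, 1994.

[7] Shaddin Dughmi and Alireza F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

[8] Shaddin Dughmi and Alireza F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

[9] Alexander Golovnev, Dávid Pál, and Balázs Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. In *Proceedings of the 36th International Conference on Machine Learning*, 2019. arXiv:1901.05515.

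[10] Bernard Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2):188–197, 1991.

[11] Michel Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In *Geometric Aspects of Functional Analysis (1989–90)*, Lecture Notes in Mathematics 1469, pages 94–124. Springer, 1991.
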